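# Identification of Information Costs from Persistent Shocks in Dynamic Entry Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives conditions under which a panel of actions reveals how costly information is for each player in a game. I study dynamic binary games with Shannon information costs and no free private signals. Payoff shocks are exogenous, have finite variance, and may be arbitrarily dependent over time and across players. In every equilibrium, beliefs at the start of each period are public. Suppose that the researcher observes one equilibrium from the first period on, that each player has an additive payoff shifter with large support, and that covariates can make future entry unprofitable. Then payoffs, including sunk costs, are nonparametrically identified. If a player's shocks are not independent over time, its unit cost of information and the law of its shock process are identified as well. The cost equals an instrumental variables ratio, with past covariates as instruments. When shocks are independent across players and each player learns only about its own, serial dependence is also necessary for identifying the cost. The results require no data on shocks or profits, no shifter of the information cost, and no Markov restriction on equilibrium.

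## 1 Introduction

A firm that considers entering a market must decide how carefully to study it. Jeong (2025) builds this decision into a static entry game with rational inattention and concludes that low-cost airlines acquire less information than their rivals. That analysis treats the prior as known and sets each firm's unit cost of information to one. The measured amount of information depends on both choices. It is therefore important to know whether entry data can determine them.

This paper shows that they can when shocks persist and covariates vary enough. Persistence is usually an obstacle in dynamic games, because players accumulate private information and must forecast one another's beliefs. With Shannon costs and no free private signals, this obstacle disappears. A player never buys more information than its current action reveals, so the researcher who sees the history of play sees everything on which beliefs depend. Past covariates then change how much has already been learned, without changing the distribution of the current shock. This makes them instruments.

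The main results assume exogenous shocks with finite variance and data from a single equilibrium, observed from the first period. They also assume that additive payoff shifters have large support, jointly with covariates that make future entry unprofitable. Under these conditions I obtain three results.

First, payoffs are identified, and a player's unit cost of information is identified whenever its shocks are not independent over time (Theorem 1). The cost has the closed form
$$\lambda=-\frac{\operatorname{Cov}(A,\psi)}{2\operatorname{Cov}(B,\psi)}.$$
Here $A$ is a second moment of the player's entry probability curve, $B$ is the integrated entropy of that curve, and $\psi$ is a function of past covariates. The equilibrium may be collusive or otherwise history dependent, and only an upper bound on the discount factors is needed.

Second, suppose that shocks are independent across players and each player learns only about its own, as in Jeong (2025). Then serial dependence is both necessary and sufficient for identifying the cost (Theorem 2).

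Third, once the cost is identified, so is the law of the player's entire shock process. In the setting of Theorem 2, with Markov shocks and injective transitions, the amount of information acquired before the last period is also identified (Theorem 3).

This paper contributes to the econometrics of rational inattention. Existing work uses observed states (Caplin and Dean, 2015) or parametric restrictions (Brown and Jeon, 2024; Liao, 2024). Kristensen and Zhu (2026) study static models in which covariates enter the prior, the realized payoffs and the cost. The closest paper is Wang (2026), which identifies the cost and an unknown prior in a static single-agent model. It requires an observed shifter that makes information arbitrarily cheap. I use its static moment identities, which extend Lewbel (1997), as well as its deconvolution and analytic continuation arguments. Here the cost never varies. The new steps are to show that $B$ is strictly concave in beliefs, and that any serial dependence therefore makes the instruments relevant in any equilibrium.

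The paper also relates to empirical dynamic games. The standard models assume that private shocks are independent over time (Aguirregabiria and Mira, 2007; Bajari, Benkard and Levin, 2007), as does the informationally robust analysis of Koh (2022). Fershtman and Pakes (2012) introduce a different equilibrium concept to handle persistent private information. Hu and Shum (2012) and Berry and Compiani (2023) study identification with persistent unobservables and exogenous information. Using past covariates to separate state dependence from persistence goes back to Chamberlain (1985). The large support arguments follow Tamer (2003) and Heckman and Navarro (2007).

Finally, I build on the theory of Matějka and McKay (2015) and Steiner, Stewart and Matějka (2017). The latter show that a single agent postpones any information not needed for the current action. Proposition 1 adapts their argument to games.

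Section 2 presents the model, Section 3 gives the identification results, and Section 4 concludes. Proofs are collected in the Appendix.

**Notation.** Superscripts denote histories, so $W^t=(W_1,\dots,W_t)$. A process without a time index denotes the whole path. I write $\Lambda$ for the logistic distribution function, $\ell=\Lambda^{-1}$, and $\eta(p)=-p\log p-(1-p)\log(1-p)$. Conditional mutual information is $I(\cdot\,;\cdot\mid\cdot)$.

## 2 Model

There are players $i=1,\dots,N$ and periods $t=1,\dots,T$, where $2\le T\le\infty$. In each period, player $i$ chooses $Y_{it}\in\{0,1\}$. The action profile is $Y_t$, and $Y_0=0$.

### 2.1 Payoff Structure

The public covariates $W_t$ include a market variable $X_t$ with finitely many values and shifters $Z_t=(Z_{1t},\dots,Z_{Nt})\in\mathbb R^N$. They may also include variables that only help to predict later covariates. The period payoff is
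$$U_{it}=Y_{it}\left[Z_{it}+\pi_i(X_t,Y_{t-1},Y_{-i,t})+\varepsilon_{it}\right].$$
The function $\pi_i$ is unrestricted. The unit coefficient on $Z_{it}$ fixes the scale of payoffs. Player $i$ has discount factor $\beta_i\in(0,\bar\beta]$, where $\bar\beta<1$ is known.

**Example 1 (A Two-player Entry Game).** Let $\pi_i=\alpha_i(X_t)+\delta_iY_{jt}-\kappa_i(1-Y_{i,t-1})$. Then $\delta_i$ is the competitive effect and $\kappa_i$ is a sunk entry cost. An incumbent may stay because it has paid $\kappa_i$, or because it once received good news and finds a second look too costly. $\square$

### 2.2 Information Structure

In period $t$, player $i$ can investigate the history $\theta_i^t$ of a variable $\theta_{it}$ that has $\varepsilon_{it}$ as a coordinate. The case $\theta_{it}=\varepsilon_{it}$ is the own-shock learning of Jeong (2025). If $\theta_{it}$ contains every player's shock, players learn about a common state, as in Yang (2015). Let $\theta$ collect all the $\theta_{it}$. All variables take values in standard Borel spaces.

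**Assumption 1.**

1. The processes $\theta$ and $W$ are independent. Their laws are common knowledge and are not affected by actions.
2. For each $i$, $\mathrm E\varepsilon_{it}=0$ for all $t$, $\sup_t\mathrm E\varepsilon_{it}^2<\infty$, and $\sum_t\bar\beta^t\mathrm E|Z_{it}|<\infty$.

The shocks need not be stationary, Markov, or independent across players.

### 2.3 Timeline of the Game

Period $t$ begins with the public history $H_t=(W^{t-1},Y^{t-1})$. The players observe $W_t$. Each then privately chooses an experiment and sees its signal $S_{it}$. Finally, the players act simultaneously and $Y_t$ becomes public.

There are no free private signals. In particular, a firm that wants to infer its shock from its own accounts must pay to process them.

### 2.4 Costly Information Acquisition

An information strategy specifies the distribution of $S_{it}$ given $(\theta_i^t,S_i^{t-1},H_t,W_t)$. Given these arguments, signals are drawn independently across players. An action strategy specifies $Y_{it}$ as a function of $(S_i^t,H_t,W_t)$. Randomization can be included in the signal at no cost. Player $i$ maximizes
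$$\sum_t\beta_i^{t-1}\left\{\mathrm E U_{it}-\lambda_i\,I(\theta_i^t;S_{it}\mid S_i^{t-1},H_t,W_t)\right\},\tag{1}$$
where $\lambda_i>0$ is the unit cost of information.

### 2.5 Strategy and Equilibrium

**Definition 1.** An equilibrium is a strategy profile in which each player's strategy maximizes (1), given the strategies of the others.

A strategy is *direct* if the signal is the action. It is described by probabilities $P_{it}(\theta_i^t,H_t,W_t)$ of choosing action 1. Let $p_{it}=\Pr(Y_{it}=1\mid H_t,W_t)$ be the conditional choice probability (CCP). The amount of information acquired under a direct strategy is
$$J_{it}=\eta(p_{it})-\mathrm E[\eta(P_{it})\mid H_t,W_t].$$

**Proposition 1.** Under Assumption 1, every equilibrium has the following properties.

1. For each $t$, the variables $\theta,S_1^{t-1},\dots,S_N^{t-1}$ are mutually independent given $H_t$.
2. Some equilibrium in direct strategies has the same law of $(\theta,W,Y)$ and the same expected information costs in each period.

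Thus all players begin period $t$ with the same belief, namely the law of $\theta$ given $H_t$. From now on I work with direct strategies.

### 2.6 Equilibrium Existence

**Proposition 2.** Suppose that Assumption 1 holds and that each $W_t$ takes countably many values. Suppose also that, for each $t$, the law of $(\theta_1^t,\dots,\theta_N^t)$ is absolutely continuous with respect to the product of its $N$ marginals. Then an equilibrium exists.

The last condition is due to Milgrom and Weber (1985). It covers discrete states, and own-shock learning with shocks that are independent across players or have a joint density. The identification results do not use these conditions. They apply to any equilibrium, with discrete or continuous covariates.

## 3 Identification

### 3.1 Data Generating Process and Identification Conditions

**Assumption 2.** The researcher knows the law of $(W,Y)$ from period 1 on. This law is generated by one equilibrium.

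A *structure* consists of primitives satisfying Assumption 1 together with an equilibrium. A feature is *identified* if it is the same in all structures that generate the observed law.

The following observable quantity measures the outlook for future profits:
$$O_{tn}=\sum_i\sum_{s=t+1}^T\bar\beta^{\,s-t}\,\mathrm E[(Z_{is}+n)^+\mid W^t].$$

**Assumption 3.** For all $t$, $x$, integers $n\ge1$, and nonempty open sets $\mathcal Z\subseteq\mathbb R^N$,
$$\Pr(X_t=x,\ Z_t\in\mathcal Z,\ O_{tn}<1/n\mid W^{t-1})>0\quad\text{a.s.}$$

This is an identification at infinity condition. Current shifters must vary freely even when the outlook is poor.

**Example 2 (Example 1 continued).** Let $X_t$ be constant and $Z_{it}=\xi_t+\zeta_{it}$, with independent components that are both observed. Market size $\xi_t$ is a Gaussian autoregression with coefficient in $(0,1)$. The transitory shifters $\zeta_{it}$ are independent standard normals. Then $O_{tn}\to0$ as $\xi_t\to-\infty$, so Assumption 3 holds in this infinite-horizon game. It also holds with countable covariates. For instance, take a random walk with integrable steps of full support on $\mathbb Z$, and i.i.d. integrable vectors $\zeta_t$ that give positive probability to every point of $\mathbb Q^N$. $\square$

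Fix $i$, $t$, $x$ and a rival profile $y_{-i}$. For $z\in\mathbb R$, define the event
$$\mathcal E_n(z)=\left\{X_t=x,\ |Z_{it}-z|<\tfrac1n,\ (2y_j-1)Z_{jt}>n\text{ for }j\ne i,\ O_{tn}<\tfrac1n\right\}.$$
Player $i$'s *response curve* after history $H_t$ is
$$G_{it}(z)=\lim_{n\to\infty}\Pr(Y_{it}=1\mid H_t,\mathcal E_n(z)).\tag{2}$$

To describe it, fix $\lambda>0$ and a law $\nu$ on $\mathbb R$ with finite variance. For $p\in(0,1)$, define $\tau_\nu(p)$ and $q_\nu(p)$ by
$$\int\Lambda\!\left(\frac{\tau_\nu(p)+\varepsilon}{\lambda}\right)\nu(d\varepsilon)=p,\qquad q_\nu(p)=\tau_\nu(p)-\lambda\ell(p).\tag{3}$$
The function $q_\nu$ is nondecreasing by Lemma A1. Let $G_\nu$ be the distribution function with quantile function $q_\nu$, and let $B(\nu)=\int_{\mathbb R}\eta(G_\nu(u))\,du$. Write $\nu_{it}$ for the law of $\varepsilon_{it}$ given $H_t$. When these objects refer to player $i$, they are computed with $\lambda=\lambda_i$.

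**Lemma 1.** Under Assumptions 1 through 3, the following hold almost surely.

1. The limit (2) equals $G_{\nu_{it}}(z+\pi_i(x,Y_{t-1},y_{-i}))$ at every continuity point $z$ of this function. Hence (2) determines a distribution function, also denoted $G_{it}$.
2. Let $-M_{it}$ and $V_{it}$ be the mean and variance of $G_{it}$, and let $B_{it}=\int\eta(G_{it}(z))\,dz=B(\nu_{it})$. Then
$$M_{it}=\pi_i(x,Y_{t-1},y_{-i})+\mathrm E[\varepsilon_{it}\mid H_t],\qquad \operatorname{Var}(\varepsilon_{it}\mid H_t)=V_{it}+2\lambda_iB_{it}.\tag{4}$$

The static version of (4) is equation (2.19) of Wang (2026). An equivalent identity in free probability appears in Haagerup and Möller (2013, Propositions 1 and 2). By itself, (4) does not determine $\lambda_i$, because the conditional variance is unknown. The next lemma supplies the missing variation.

**Lemma 2.** Fix $\lambda>0$ and consider laws with finite variance.

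1. If $\nu=\sum_k\alpha_k\nu_k$ is a finite mixture with positive weights, then $\sum_k\alpha_kB(\nu_k)\le B(\nu)$. Equality holds only if $\nu_k=\nu$ for every $k$.
2. If $\nu_n\to\nu$ weakly, then $\liminf_nB(\nu_n)\ge B(\nu)$.

Any earlier learning about the shock therefore strictly lowers the average of $B$, even if it leaves the conditional mean and variance unchanged.

### 3.2 Identification Result: Payoffs and Information Costs

Define $A_{it}=V_{it}+[M_{it}-\pi_i(x,Y_{t-1},y_{-i})]^2$.

**Theorem 1.** Suppose that Assumptions 1 through 3 hold, and fix a player $i$.

1. The function $\pi_i$ is identified, and hence so is $A_{it}$.
2. Suppose that, for some $t\ge2$ and some players $j_1,\dots,j_{t-1}$, the shock $\varepsilon_{it}$ is not independent of $(\varepsilon_{j_1,1},\dots,\varepsilon_{j_{t-1},t-1})$. Then there is a bounded function $\psi$ of $W^{t-1}$ with $\operatorname{Cov}(B_{it},\psi)\neq0$. For every such $\psi$,
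$$\lambda_i=-\frac{\operatorname{Cov}(A_{it},\psi)}{2\operatorname{Cov}(B_{it},\psi)}.\tag{5}$$

In particular, $\lambda_i$ is identified whenever $\varepsilon_{i1},\varepsilon_{i2},\dots$ are not mutually independent.

The proof uses two equations, which follow from (4) and the independence of shocks and covariates:
$$\mathrm E[M_{it}\mid W^{t-1}]=\sum_{y'}\pi_i(x,y',y_{-i})\Pr(Y_{t-1}=y'\mid W^{t-1}),\tag{6}$$
$$\mathrm E[A_{it}+2\lambda_iB_{it}\mid W^{t-1}]=\mathrm E\varepsilon_{it}^2.\tag{7}$$
In Example 1, the first gives the sunk cost and the second gives the information cost. If $\varepsilon_{i1}$ and $\varepsilon_{i2}$ are dependent, the first two periods of play suffice.

Equation (7) also separates costly information from the usual model in which a player sees its own shock.

**Corollary 1.** Maintain Assumptions 1 through 3, but allow any player's unit cost to be zero. If $\lambda_i=0$, then $\mathrm E[A_{it}\mid W^{t-1}]$ is constant for each $t$. If $\lambda_i>0$ and player $i$'s shocks are not mutually independent, it is nonconstant for some $t$.

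The next condition is the information structure of Jeong (2025).

**Assumption 4 (for player $i$).** For all $t$, $\theta_{it}=\varepsilon_{it}$. The process $\varepsilon_i$ is independent of $\theta_{-i}$.

**Theorem 2.** Suppose that Assumptions 1 through 3 hold, and that Assumption 4 holds for player $i$. Then $\lambda_i$ is identified if and only if $\varepsilon_{i1},\varepsilon_{i2},\dots$ are not mutually independent. If they are independent, another structure satisfying the same assumptions generates the same data with unit cost $\lambda_i/2$.

### 3.3 Identification Result: Priors and Information Acquisition

**Theorem 3.** Suppose that Assumptions 1 through 3 hold.

1. Let $j_t,\dots,j_s$ be players, not necessarily distinct, whose unit costs are identified. Then the law of $(\varepsilon_{j_t,t},\dots,\varepsilon_{j_s,s})$ given $H_t$ is identified. In particular, if $\lambda_i$ is identified, so are the law of the process $\varepsilon_i$ and all the beliefs $\nu_{it}$.
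2. Consider structures in which Assumption 4 holds for player $i$ and $\varepsilon_i$ is Markov, with transition kernels $Q_t$ such that $\mu\mapsto\mu Q_t$ is injective on probability measures. If player $i$'s shocks are not mutually independent, then $J_{it}$ and the expenditure $\lambda_iJ_{it}$ are identified within this class for every $t<T$.

Injectivity holds for permanent shocks. It also holds for autoregressions with a nonzero coefficient and independent innovations whose characteristic function has no zeros. Under these conditions, firms can be ranked by information acquired without specifying their priors or costs.

### 3.4 Identification Result: Bounded Support

When the game has a last period, rank conditions can replace Assumption 3. Here $G_{iT}$ is defined by the formula in part 1 of Lemma 1.

**Proposition 3.** Let $T<\infty$. Maintain Assumptions 1 and 2, and consider structures in which Assumption 4 holds for all players. Suppose that:

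1. $Z_T$ has a Lebesgue density given $(W^{T-1},X_T)$. For each $x$, almost surely, $\Pr(X_T=x,\ 0<p_{jT}<1\text{ for all }j\mid H_T)>0$.
2. The $2^N$ random variables $\Pr(Y_{T-1}=y'\mid W^{T-1})$ are linearly independent.

Then $G_{iT}$ and $\pi_i$ are identified. If, in addition, $\mathrm E[B_{iT}\mid W^{T-1}]$ is not constant, then $\lambda_i$ is identified by (5) with $t=T$.

All these conditions concern observable quantities. By Lemma 2, the last one holds if, with positive probability each, some covariate histories make past play deterministic and others make it informative about $\varepsilon_{iT}$.

## 4 Conclusion

With Shannon costs and no free private signals, persistent shocks keep beliefs public and turn past covariates into instruments. Under the stated support conditions, actions then identify payoffs, information costs and each player's shock process. With own-shock learning and independence across players, persistence is exactly what identification of the cost requires.

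The analysis requires observing play from the start. It does not establish identification of discount factors or, in general, of same-period dependence between different players' shocks. These questions and the sampling theory of (5) remain open.

## References

Aguirregabiria, V. and P. Mira (2007). Sequential estimation of dynamic discrete games. *Econometrica* 75, 1–53.

Arizmendi, O. and S. G. G. Johnston (2023). Free probability via entropic optimal transport. arXiv:2309.12196.

Bajari, P., C. L. Benkard and J. Levin (2007). Estimating dynamic models of imperfect competition. *Econometrica* 75, 1331–1370.

Bercovici, H. and D. Voiculescu (1993). Free convolution of measures with unbounded support. *Indiana University Mathematics Journal* 42, 733–773.

Berry, S. and G. Compiani (2023). An instrumental variable approach to dynamic models. *Review of Economic Studies* 90, 1724–1758.

Brown, Z. and J. Jeon (2024). Endogenous information and simplifying insurance choice. *Econometrica* 92, 881–911.

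Caplin, A. and M. Dean (2015). Revealed preference, rational inattention, and costly information acquisition. *American Economic Review* 105, 2183–2203.

Chamberlain, G. (1985). Heterogeneity, omitted variable bias, and duration dependence. In J. Heckman and B. Singer (eds.), *Longitudinal Analysis of Labor Market Data*. Cambridge University Press.

Fershtman, C. and A. Pakes (2012). Dynamic games with asymmetric information: A framework for empirical work. *Quarterly Journal of Economics* 127, 1611–1661.

Glicksberg, I. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society* 3, 170–174.

Haagerup, U. and S. Möller (2013). The law of large numbers for the free multiplicative convolution. In *Operator Algebra and Dynamics*. Springer. arXiv:1211.4457.

Heckman, J. and S. Navarro (2007). Dynamic discrete choice and dynamic treatment effects. *Journal of Econometrics* 136, 341–396.

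Hu, Y. and M. Shum (2012). Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics* 171, 32–44.

Jeong, Y. (2025). An empirical framework for discrete games with costly information acquisition. arXiv:2510.19140.

Koh, P. (2022). Estimating dynamic games with unknown information structure. arXiv:2205.03706v1.

Kristensen, D. and R. Zhu (2026). Identification of rational inattention–additive random utility models. arXiv:2611.14752.

Lewbel, A. (1997). Semiparametric estimation of location and other discrete choice moments. *Econometric Theory* 13, 32–51.

Liao, M. (2024). Identification of a rational inattention discrete choice model. *Journal of Econometrics* 240.

Matějka, F. and A. McKay (2015). Rational inattention to discrete choices: A new foundation for the multinomial logit model. *American Economic Review* 105, 272–298.

Milgrom, P. and R. Weber (1985). Distributional strategies for games with incomplete information. *Mathematics of Operations Research* 10, 619–632.

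Steiner, J., C. Stewart and F. Matějka (2017). Rational inattention dynamics: Inertia and delay in decision-making. *Econometrica* 85, 521–553.

Tamer, E. (2003). Incomplete simultaneous discrete response model with multiple equilibria. *Review of Economic Studies* 70, 147–165.

Wang, H. (2026). Estimating a rational inattention discrete choice model: A semiparametric approach. arXiv:2611.18479.

Yang, M. (2015). Coordination with flexible information acquisition. *Journal of Economic Theory* 158, 721–738.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

For a player $j$ and a sequence $a=(w^t,y^{t-1},y_{jt})$, generate $j$'s signals with the public history held fixed at $a$. Let $r_j(a;\theta_j^t)$ be the probability that the resulting actions are $y_j^t$. Since players draw signals independently,
$$\Pr(Y^t=y^t\mid\theta,W)=\prod_jr_j(W^t,y^{t-1},y_{jt};\theta_j^t).\tag{A1}$$
For the same reason, the $S_j^t$ are independent across players given $(\theta,W,Y^t)$. The conditional law of $S_j^t$ depends only on $(\theta_j^t,H_t,W_t,Y_{jt})$. Player $i$'s payoff thus depends on rivals' strategies only through $r_{-i}$.

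Given any strategy of $i$, define a direct strategy by
$$P_{it}=r_i(W^t,Y^{t-1},1;\theta_i^t)\big/r_i(W^{t-1},Y^{t-2},Y_{i,t-1};\theta_i^{t-1}).$$
The denominator is one when $t=1$, and the ratio is arbitrary when the denominator vanishes. This strategy has the same $r_i$, so it induces the same law of $(\theta,W,Y)$. In period $t$ it acquires $\bar J_t=I(\theta;Y_{it}\mid H_t,W_t)$.

For the original strategy, put
$$C_t=I(\theta;S_{it}\mid S_i^{t-1},H_t,W_t),\qquad R_t=I(\theta;S_i^{t-1}\mid H_t).$$
Then $C_t$ is the information term in (1), and it is finite in equilibrium. Also $R_1=0$, and conditioning further on $W_t$ does not change $R_t$. The chain rule gives
$$R_t+C_t=\bar J_t+I(\theta;S_i^t\mid H_t,W_t,Y_{it}).\tag{A2}$$
Since $Y_{-i,t}$ and $S_i^t$ are independent given $(\theta,H_t,W_t,Y_{it})$,
$$R_{t+1}\le I(\theta,Y_{-i,t};S_i^t\mid H_t,W_t,Y_{it})=I(\theta;S_i^t\mid H_t,W_t,Y_{it}).$$
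Hence all $R_t$ are finite and $C_t-\bar J_t\ge R_{t+1}-R_t$. Summation by parts yields, for each $n$,
$$\sum_{t\le n}\beta_i^{t-1}(C_t-\bar J_t)\ge(1-\beta_i)\sum_{t\le n}\beta_i^{t-1}R_{t+1}.$$
The direct strategy cannot be strictly cheaper in equilibrium. So $R_t=0$ for all $t$. Together with independence across players given $(\theta,H_t)$, this proves part 1.

Now (A2) gives $C_t\ge\bar J_t$, and optimality forces equality. Replacing every strategy by its direct version preserves all $r_j$ and all payoffs. This proves part 2. $\square$

### A.2 Proof of Proposition 2

Represent a direct strategy by the countable family $r_i=(r_i(a))_a$ of nonnegative functions in $L^\infty(\theta_i^t)$ satisfying
$$r_i(w^t,y^{t-1},0)+r_i(w^t,y^{t-1},1)=r_i(w^{t-1},y^{t-2},y_{i,t-1}),$$
with right side one at $t=1$. In the product of the weak\* topologies, the set $\mathcal R_i$ of these families is convex, compact and metrizable.

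Let $f_t$ be the density in the hypothesis. For integrable $\phi(\theta^t)$, the map $r\mapsto\mathrm E[\phi\prod_jr_j(a_j)]$ is continuous. This is immediate if $\phi f_t$ is a product of functions of the separate $\theta_j^t$. Sums of such products are dense in $L^1$ of the product measure, and $0\le r_j\le1$, so it holds in general. By (A1) and dominated convergence, expected gross payoffs and the terms $\mathrm E\eta(p_{it})$ are continuous in $r$.

The discounted cost is a nonnegative combination of the sums $D_n=\sum_{t\le n}\mathrm EJ_{it}\in[0,n\log2]$. The weights are $(1-\beta_i)\beta_i^{n-1}\lambda_i$ for $n<T$, and $\beta_i^{T-1}\lambda_i$ for a finite last period. The series converges uniformly. Writing $r_{-i}=\prod_{j\ne i}r_j$ here,
$$D_n=\sum_{t\le n}\mathrm E\eta(p_{it})+\sum_{w^n,y^n}\Pr(w^n)\,\mathrm E[r_{-i}\,r_i\log r_i].$$
By Gibbs' inequality, $D_n$ is the minimum of $\sum\Pr(w^n)\mathrm E[r_{-i}r_i\log(r_i/\bar r)]$ over those $\bar r\in\mathcal R_i$ that do not depend on $\theta_i$. The function $(v,v')\mapsto v\log(v/v')$ is jointly convex, so $D_n$ is convex in $r_i$.

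Let $r^m\to r$. Apply the approximation argument above to $f_n(\theta_i^n,\cdot)$. It shows that $g^m=\mathrm E[r^m_{-i}\mid\theta_i^n]$ converges boundedly and almost surely to $g=\mathrm E[r_{-i}\mid\theta_i^n]$. The function $v\log v$ is bounded on $[0,1]$. The functional $r_i\mapsto\mathrm E[g\,r_i\log r_i]$ is convex and $L^2$-continuous, hence weakly lower semicontinuous. It follows that $D_n$ is lower semicontinuous in $r$, and continuous in $r_{-i}$ for fixed $r_i$.

Each payoff is therefore concave in the player's own strategy, jointly upper semicontinuous, and continuous in rivals' strategies. The best response correspondence has nonempty convex values and a closed graph. Such a correspondence on a compact convex subset of a locally convex space has a fixed point (Glicksberg, 1952). By A.1, no other strategy does better than its direct version, so the fixed point is an equilibrium. $\square$

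### A.3 The Static Problem

Let $\varepsilon$ have law $\nu$ with finite variance. A *rule* is a $[0,1]$-valued random variable $P$ on the same probability space. For $u\in\mathbb R$, its payoff is
$$\mathcal U(P)=\mathrm E[P(u+\varepsilon)]-\lambda[\eta(\mathrm EP)-\mathrm E\eta(P)].$$
Put $P_p=\Lambda((\tau_\nu(p)+\varepsilon)/\lambda)$ for $p\in(0,1)$, with $P_0=0$ and $P_1=1$. Let $\mathrm{kl}$ denote the Kullback–Leibler divergence between Bernoulli laws. The next lemma is a version of the Matějka–McKay solution that also covers nearly optimal rules.

**Lemma A1.**

1. The function $q_\nu$ is real-analytic. It is constant if $\nu$ is a point mass, and strictly increasing otherwise.
2. If $\mathrm EP=p$, then $\mathcal U(P)=pu+\Gamma_\nu(p)-\lambda\mathrm E\,\mathrm{kl}(P,P_p)$, where $\Gamma_\nu(p)=-\int_0^pq_\nu$.
3. If $G_\nu$ is continuous at $u$ and $\mathcal U(P^n)\to\sup\mathcal U$, then $P^n\to P_{G_\nu(u)}$ in $L^1$.
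4. We have $\mathrm E\varepsilon=-\int_0^1q_\nu$, $B(\nu)=\int_0^1q_\nu\ell$, and $\mathrm E\varepsilon^2=\int_0^1q_\nu^2+2\lambda B(\nu)$. Given $\lambda$, the function $q_\nu$ determines $\nu$.

*Proof.* For part 1, $\Lambda$ is bounded and analytic on a complex strip. So $\tau\mapsto\mathrm E\Lambda((\tau+\varepsilon)/\lambda)$ is analytic with positive derivative, and its inverse is analytic. Differentiating (3) gives
$$q_\nu'(p)=\frac{\lambda}{p(1-p)-\operatorname{Var}P_p}-\frac{\lambda}{p(1-p)},$$
which is positive unless $\nu$ is a point mass.

For part 2, let $0<p<1$. Expanding the divergence gives the stated formula with
$$\Gamma_\nu(p)=\lambda\mathrm E\log\!\left(1+e^{(\tau_\nu(p)+\varepsilon)/\lambda}\right)-p\tau_\nu(p)-\lambda\eta(p).\tag{A3}$$
The derivative of (A3) is $-q_\nu(p)$. Evaluating the formula at $P\equiv p$ and at $P=P_p$ gives $p\,\mathrm E\varepsilon\le\Gamma_\nu(p)\le\mathrm E[P_p\varepsilon]$. Hence $\Gamma_\nu(0+)=0$ and $\Gamma_\nu(1-)=\mathrm E\varepsilon$. This proves part 2, including the endpoints.

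For part 3, the continuous function $pu+\Gamma_\nu(p)=\int_0^p(u-q_\nu)$ has the unique maximizer $G_\nu(u)$. By part 2, $p_n=\mathrm EP^n\to G_\nu(u)$ and $\mathrm E\,\mathrm{kl}(P^n,P_{p_n})\to0$. The claim follows from Pinsker's inequality and $\mathrm E|P_p-P_{p'}|=|p-p'|$.

For part 4, let $L$ be standard logistic and independent of $\varepsilon$. Then $\ell$ is the quantile function of $L$, and $\tau_\nu=q_\nu+\lambda\ell$ is that of $\lambda L-\varepsilon$. The characteristic function of $L$ has no zeros, so $\tau_\nu$ determines $\nu$. Both quantile functions are square integrable. Comparing means gives the first identity. Comparing second moments gives $\mathrm E\varepsilon^2=\int q_\nu^2+2\lambda\int q_\nu\ell$. Finally, $\int_p^1\ell=\eta(p)$ and $\int_0^1\ell=0$, so Fubini's theorem gives
$$\int_0^1q_\nu\ell=\int_{\mathbb R}\int_0^1\ell(p)\left[\mathbf 1\{q_\nu(p)>v\}-\mathbf 1\{0>v\}\right]dp\,dv=\int_{\mathbb R}\eta(G_\nu(v))\,dv.\qquad\square$$

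### A.4 Proof of Lemma 1

Let $\bar\pi=\max_i\max|\pi_i|$. Sums over periods stop at $T$. I use two facts. First, given $H_t$, the state $\theta$ is independent of current and future covariates, whose law is their law given $W^{t-1}$. This follows from (A1). Second, given $(H_t,W_t)$, a player's equilibrium continuation payoff is almost surely at least that of any fixed direct continuation strategy. Otherwise the player could switch on the event where switching is better.

*Step 1: large shifters determine actions.* Compare player $j$'s equilibrium play from $t$ on with the costless strategy $Y_{js}=\mathbf 1\{Z_{js}>0\}$. In period $s$, equilibrium play loses $|Z_{js}|$ from the shifter whenever its action differs from this rule. It gains at most $2\bar\pi+|\varepsilon_{js}|$ from the remaining terms, however rivals react. Therefore
$$|Z_{jt}|\Pr(Y_{jt}\ne\mathbf 1\{Z_{jt}>0\}\mid H_t,W_t)\le\sum_{s\ge t}\bar\beta^{\,s-t}\left(2\bar\pi+\mathrm E[|\varepsilon_{js}|\mid H_t]\right).\tag{A4}$$
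Let $K_t$ be the sum of the right side over $j$. It is an almost surely finite function of $H_t$. On $\mathcal E_n(z)$, the conditional probability that $Y_{-i,t}\ne y_{-i}$ is at most $K_t/n$.

*Step 2: a poor outlook makes play nearly static.* Fix $H_t=h$ and put $u=z+\pi_i(x,Y_{t-1},y_{-i})$. Consider the static problem for $\varepsilon_{it}$ under the law of $\theta$ given $h$. On $\mathcal E_n(z)$, the current net payoff from any rule $P$ differs from $\mathcal U(P)$ by at most $(1+2\bar\pi K_t)/n$.

Since $U_{is}\le(Z_{is}+n)^++(\bar\pi+\varepsilon_{is}-n)^+$, later periods contribute at most
$$\frac1n+\sum_{s>t}\bar\beta^{\,s-t}\mathrm E[(\bar\pi+\varepsilon_{is}-n)^+\mid H_t=h].$$
This tends to zero by dominated convergence.

Player $i$ could instead use the rule $\Lambda((\tau+\varepsilon_{it})/\lambda_i)$, with $\tau$ rational, and then stay out forever. These deviations form a countable family. By part 2 of Lemma A1, the supremum of $\mathcal U$ over them is $\sup\mathcal U$. Thus, for almost every $h$, there are numbers $d_n(h)\to0$ such that, for every $z$,
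$$\mathcal U(P_{it}(\cdot,h,w))\ge\sup\mathcal U-d_n(h)\quad\text{for almost every }w\text{ in }\mathcal E_n(z).$$

*Step 3: taking limits.* Apply Assumption 3 to boxes with rational corners. It shows that, for almost every $h$, all the events $\mathcal E_n(z)$ have positive conditional probability. Let $\nu=\nu_{it}$, and suppose that $G_\nu$ is continuous at $u$. By part 3 of Lemma A1, the rules in Step 2 converge in $L^1$ to $P_{G_\nu(u)}$, uniformly over almost all $w$ in $\mathcal E_n(z)$. Hence, for bounded $\phi(\theta)$,
$$\lim_n\mathrm E[Y_{it}\phi\mid H_t,\mathcal E_n(z)]=\mathrm E[P_{G_\nu(u)}\,\phi\mid H_t].\tag{A5}$$
Taking $\phi=1$ proves part 1. Part 2 then follows from part 4 of Lemma A1. $\square$

### A.5 Proof of Lemma 2

Let $\Gamma_\nu^0(p)=\Gamma_\nu(p)-p\int\varepsilon\,d\nu$. This function vanishes at 0 and 1, and its derivative is $-(q_\nu-\int_0^1q_\nu)$. Since $\ell(p)=\int_{1/2}^p\frac{ds}{s(1-s)}$ and $\int_0^1\ell=0$, Fubini's theorem gives
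$$B(\nu)=\int_0^1\Big(q_\nu-\int_0^1q_\nu\Big)\ell=\int_0^1\frac{\Gamma^0_\nu(p)}{p(1-p)}\,dp.\tag{A6}$$
By (3) and (A3),
$$\Gamma_\nu^0(p)=\min_\tau\int\left[\lambda\log\!\left(1+e^{(\tau+\varepsilon)/\lambda}\right)-p(\tau+\varepsilon)\right]\nu(d\varepsilon)-\lambda\eta(p).$$
The objective is linear in $\nu$ and strictly convex in $\tau$, with minimizer $\tau_\nu(p)$. So $\Gamma^0_\nu(p)\ge\sum_k\alpha_k\Gamma^0_{\nu_k}(p)$, with equality only if $\tau_{\nu_k}(p)=\tau_\nu(p)$ for every $k$.

Integrating by (A6) gives the inequality in part 1. If it is an equality, then $\tau_{\nu_k}=\tau_\nu$ almost everywhere, and by continuity everywhere. Part 4 of Lemma A1 gives $\nu_k=\nu$.

For part 2, weak convergence and (3) imply $q_{\nu_n}\to q_\nu$ pointwise. Write $B(\nu_n)=\int_0^1[q_{\nu_n}(p)-q_{\nu_n}(1/2)]\ell(p)\,dp$. The integrand is nonnegative, so Fatou's lemma applies. $\square$

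### A.6 Two Consequences of the Support Condition

Both lemmas maintain Assumptions 1 through 3.

**Lemma A2.** For every action history $y^t$, $\operatorname{ess\,sup}\Pr(Y^t=y^t\mid W^t)=1$.

*Proof.* Use induction on $t$, starting from the empty history. Fix $c\in(0,1)$. There are a finite $k$ and a set of values $w^{t-1}$ of positive probability on which $\Pr(Y^{t-1}=y^{t-1}\mid w^{t-1})>1-c$ and $K_t(w^{t-1},y^{t-1})\le k$. Intersect it with the event that $(2y_{jt}-1)Z_{jt}>n$ for all $j$, where $n>k$. The intersection has positive probability by Assumption 3. On it, (A4) gives $\Pr(Y^t=y^t\mid W^t)\ge(1-c)(1-k/n)$. Take $c$ small and then $n$ large. $\square$

**Lemma A3.** Let $\phi(\theta)$ be bounded, and define the signed measure
$$m(d\varepsilon)=\mathrm E[\phi\,\mathbf 1\{\varepsilon_{it}\in d\varepsilon\}\mid H_t].$$
Then $m$ is determined by the observed law, $\pi_i$, $\lambda_i$ and the function $\mathrm E[\phi\mid H_{t+1}]$. If that function is zero, then $m=0$.

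*Proof.* Given $\pi_i$ and $\lambda_i$, Lemmas 1 and A1 determine $\nu=\nu_{it}$. If $\nu$ is a point mass, then $m=\mathrm E[\phi\mid H_t]\,\nu$, and both claims follow by iterated expectations.

Otherwise $G_\nu$ is continuous and takes every value in $(0,1)$. Both $Y_{it}$ and $\mathcal E_n(z)$ are determined by $H_{t+1}$. So $\phi$ can be replaced by $\mathrm E[\phi\mid H_{t+1}]$ on the left of (A5). Varying $z$ then gives $\int\Lambda((\tau+\varepsilon)/\lambda_i)\,m(d\varepsilon)$ for every real $\tau$. This is the distribution function of the convolution of the reflection of $m$ with a logistic law. It determines $m$, because the logistic characteristic function has no zeros. If $\mathrm E[\phi\mid H_{t+1}]=0$, the convolution vanishes, and so does $m$. $\square$

### A.7 Proof of Theorem 1

*Part 1.* Suppose that two structures have payoffs $\pi_i$ and $\tilde\pi_i$. Put $d(y')=(\pi_i-\tilde\pi_i)(x,y',y_{-i})$. Since $M_{i2}$ is observable, (6) gives $\sum_{y'}d(y')\Pr(Y_1=y'\mid W_1)=0$ almost surely. By Lemma A2, each of these probabilities can be arbitrarily close to one. Hence $d=0$.

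*Part 2.* The variables $A_{it}$ and $B_{it}$ are nonnegative, and they are integrable by (7). Equation (7) implies (5) whenever the denominator is nonzero.

Let $b(W^{t-1})=\mathrm E[B_{it}\mid W^{t-1}]$. If $b$ is not constant, then $\psi=\mathbf 1\{b>\mathrm Eb\}$ gives a positive denominator. It remains to show that a constant $b$ contradicts the hypothesis.

Suppose that $b$ is constant, and let $F$ be the law of $\varepsilon_{it}$. Let $\nu_{w,y}$ denote the belief $\nu_{it}$ at $H_t=(w,y)$. Shocks are independent of covariates, so for almost every $w$,
$$F=\sum_y\Pr(Y^{t-1}=y\mid w)\,\nu_{w,y},\qquad b=\sum_y\Pr(Y^{t-1}=y\mid w)\,B(\nu_{w,y}).\tag{A7}$$
Part 1 of Lemma 2 gives $b\le B(F)$.

By Lemma A2, choose $w_n$ satisfying (A7) with $\Pr(Y^{t-1}=0\mid w_n)\to1$. Then $\nu_{w_n,0}\to F$ in total variation. Since $B\ge0$, part 2 of Lemma 2 gives $b\ge B(F)$. Thus $b=B(F)$, and the equality case of Lemma 2 gives $\nu_{it}=F$ almost surely.

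Let $f$ be bounded with $\mathrm Ef(\varepsilon_{it})=0$. We have shown that $\mathrm E[f(\varepsilon_{it})\mid H_t]=0$. Apply Lemma A3 to player $j_{t-1}$ in period $t-1$. For every bounded $f_{t-1}$, it gives
$$\mathrm E[f_{t-1}(\varepsilon_{j_{t-1},t-1})f(\varepsilon_{it})\mid H_{t-1}]=0.$$
Repeating this step in periods $t-2,\dots,1$ yields $\mathrm E[f(\varepsilon_{it})\prod_{s<t}f_s(\varepsilon_{j_s,s})]=0$ for all bounded $f_s$. So $\varepsilon_{it}$ is independent of $(\varepsilon_{j_1,1},\dots,\varepsilon_{j_{t-1},t-1})$, a contradiction.

Finally, $A_{it}$, $B_{it}$ and $\psi$ are the same in every structure that generates the data, and (7) holds in each. Hence all these structures have the same $\lambda_i$. $\square$

### A.8 Proof of Corollary 1

The reduction to direct strategies and the bound (A4) remain valid for players with zero cost. If $\lambda_i=0$, use the rules $\mathbf 1\{\tau+\varepsilon_{it}>0\}$ in Step 2 of A.4. The static loss from a rule $P$ is now
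$$\mathrm E\big[|u+\varepsilon|\,|P-\mathbf 1\{u+\varepsilon>0\}|\big].$$
So part 1 of Lemma 1 holds with $G_\nu$ equal to the distribution function of $-\varepsilon$. Equations (4), (6) and (7) hold with $\lambda_i=0$, and payoffs are identified as before. This proves the first claim. The second follows from (7) and the argument in A.7 with $j_1=\dots=j_{t-1}=i$. $\square$

### A.9 Proof of Theorem 2

Sufficiency is Theorem 1. For necessity, I use the following result (Bercovici and Voiculescu, 1993, Section 6; see also Haagerup and Möller, 2013, Section 2). For a probability measure $\mu$ on $(0,\infty)$, put
$$\chi_\mu(v)=\int\frac{va}{1-va}\,\mu(da)\quad(v<0),\qquad \mathcal S_\mu(s)=\frac{1+s}{s}\chi_\mu^{-1}(s)\quad(-1<s<0).$$
There is a probability measure $\mu\boxtimes\mu$ on $(0,\infty)$, the free multiplicative convolution, with $\mathcal S_{\mu\boxtimes\mu}=\mathcal S_\mu^2$. Arizmendi and Johnston (2023) develop related links between entropic optimization and free probability.

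Suppose that player $i$'s shocks are independent, with laws $F_t$. Let $\mu_t$ be the law of $\exp(\varepsilon_{it}/\lambda_i)$. By (3), $\chi_{\mu_t}(-e^{\tau_{F_t}(p)/\lambda_i})=-p$. Therefore
$$q_{F_t}(p)=\lambda_i\log\mathcal S_{\mu_t}(-p).$$
Set $\tilde\lambda_i=\lambda_i/2$. Take new shocks $\tilde\varepsilon_{it}$, independent over time and of $(\theta_{-i},W)$, such that $\exp(\tilde\varepsilon_{it}/\tilde\lambda_i)$ has law $\mu_t\boxtimes\mu_t$. The new prior and cost have the same function $q_{F_t}$ in (3).

The variable $\tilde\lambda_iL-\tilde\varepsilon_{it}$ has the square integrable quantile function $q_{F_t}+\tilde\lambda_i\ell$, so $\tilde\varepsilon_{it}$ has finite variance. By Lemma A1, $\mathrm E\tilde\varepsilon_{it}=0$ and $\mathrm E\tilde\varepsilon_{it}^2\le\mathrm E\varepsilon_{it}^2$. Assumption 1 thus holds, and both models have the same $\Gamma_{F_t}$.

In either model, (A1) and Assumption 4 show that the observed law and the rivals' problems depend on $i$'s strategy only through $\mathrm Er_i$. Successive ratios of $\mathrm Er_i$ define $i$'s CCPs, including after rivals' deviations. Also, $\varepsilon_{it}$ is independent of $(H_t,W_t)$. By part 2 of Lemma A1, the highest payoff attainable with given CCPs is
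$$\sum_t\beta_i^{t-1}\,\mathrm E\left[Y_{it}\{Z_{it}+\pi_i(X_t,Y_{t-1},Y_{-i,t})\}+\Gamma_{F_t}(p_{it})\right].$$
It is attained by the rules $P_{p_{it}}$. This objective is the same in both models, and the original equilibrium CCPs maximize it.

In the new model, let player $i$ implement those CCPs with the corresponding rules $P_{p_{it}}$, and keep the rivals' strategies. This is an equilibrium with the same observed law. $\square$

### A.10 Proof of Theorem 3

*Part 1.* Payoffs are identified by Theorem 1. When $t=s$, the claim follows from Lemma 1 and part 4 of Lemma A1. Suppose that it holds for periods $t+1,\dots,s$. Then $\mathrm E[\phi\mid H_{t+1}]$ is identified for each bounded function $\phi$ of $(\varepsilon_{j_{t+1},t+1},\dots,\varepsilon_{j_s,s})$. Apply Lemma A3 to player $j_t$, with $\phi$ ranging over indicators of rational boxes. This gives the joint law for periods $t,\dots,s$ given $H_t$. Since $H_1$ is empty, taking $t=1$ gives all finite-dimensional laws of $\varepsilon_i$.

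*Part 2.* By (A1) and Assumption 4, two facts hold under any direct strategy of $i$:

- Given $(\varepsilon_i^t,H_t,W_t,Y_{it})$, the law of $Y_{-i,t}$ depends only on $(H_t,W_t)$, and not on $i$'s strategy.
- Given $(\varepsilon_i^t,H_{t+1})$, the law of $\varepsilon_{i,t+1}$ is $Q_t(\cdot\mid\varepsilon_{it})$.

Replace each equilibrium rule by $\hat P_{it}=\Pr(Y_{it}=1\mid\varepsilon_{it},H_t,W_t)$. By induction on $t$, the two facts show that the law of $(\varepsilon_{it},H_t,W_t,Y_t)$ is unchanged. Gross payoffs are therefore unchanged. By concavity of $\eta$, the information acquired weakly falls at every history. Optimality implies
$$J_{it}=\eta(p_{it})-\mathrm E[\eta(\hat P_{it})\mid H_t,W_t]\quad\text{a.s.}\tag{A8}$$

Theorem 1 identifies $\lambda_i$. Part 1 then identifies $\nu_{i,t+1}$, and identifies $Q_t$ almost everywhere under the law of $\varepsilon_{it}$. Let $\mu$ be the law of $\varepsilon_{it}$ given $H_{t+1}$. It is absolutely continuous with respect to the law of $\varepsilon_{it}$, because covariates are independent of shocks and there are finitely many action histories. The second fact gives $\mu Q_t=\nu_{i,t+1}$, so injectivity identifies $\mu$. Together with the observed law, this gives the joint law of $(\varepsilon_{it},Y_{it})$ given $(H_t,W_t)$. Hence (A8) is identified. $\square$

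### A.11 Proof of Proposition 3

Fix $H_T$ and $X_T=x$. By (A1) and Assumption 4, the pairs $(\varepsilon_j^T,Y_{jT})$ are independent across players given $(H_T,W_T)$. Each player thus solves the static problem of A.3. When all CCPs are interior, the first-order conditions are
$$Z_{iT}=q_{\nu_{iT}}(p_{iT})-\sum_{y_{-i}}\pi_i(x,Y_{T-1},y_{-i})\prod_{j\ne i}p_{jT}^{\,y_j}(1-p_{jT})^{1-y_j}.$$
Write this system as $Z_T=\Phi(p_T)$. By Lemma A1, $\Phi$ is real-analytic on $(0,1)^N$.

Suppose that another structure generates the same data with a map $\tilde\Phi\neq\Phi$. The set where the two analytic maps agree is Lebesgue null, and so is its image under the smooth map $\Phi$. But $Z_T$ lies in that image whenever all CCPs are interior. This contradicts condition 1, so $\Phi$ is identified.

Letting $p_{-i}\to y_{-i}$ in the $i$th coordinate of $\Phi$ gives $q_{\nu_{iT}}-\pi_i(x,Y_{T-1},y_{-i})$. This is the quantile function of $G_{iT}$. Equations (4), (6) and (7) hold by part 4 of Lemma A1. Condition 2 and (6) identify $\pi_i$. If $\mathrm E[B_{iT}\mid W^{T-1}]$ is not constant, (7) gives (5). $\square$
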